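# Approximating Rough Graph Kernels Using a Single Hierarchy of Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when a kernel matrix can be replaced by a sum of nested constant blocks. We study kernels $r(L)^{-1}$ built from the Laplacian $L$ of an arbitrary weighted graph on $n$ equally weighted samples. Such a kernel is called *rough* if $r$ is positive, continuous and nondecreasing, and $r(\lambda)/\sqrt\lambda$ is nonincreasing. The Matérn kernels $(I+tL)^{-s}$ with $s\le 1/2$ are rough.

We prove that every graph has one hierarchy of clusters that reproduces all of its rough kernels within a factor $O(\log^5 n)$ in the positive semidefinite order. No spectral gap or geometric assumption is needed. The exponent $1/2$ is sharp: for $s>1/2$, every hierarchy loses a factor $\Omega(n^{s-1/2})$ on a two-dimensional torus. The common hierarchy is an existence result. For a single rough Matérn kernel with polynomially bounded integer data, we compute a hierarchy with factor $O(\log^7 n)$ in randomized nearly linear time.

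**Keywords:** Support Cluster Machines, Graph Kernels, Hierarchical Clustering, Kernel $k$-means, Fractional Laplacian

## 1. INTRODUCTION

Cluster-based kernel methods treat all samples of a cluster alike. This paper determines, for kernels defined by a graph, how much is lost by doing so.

### 1.1 Motivation

The Support Cluster Machines of Yuan, Li and Zhang [17] replace the kernel matrix by a block-wise constant one and proceed from coarse clusters to fine ones. Their choice of clusters is justified through a relaxation, following Ding and He [5], in which cluster indicators may become arbitrary orthonormal vectors. The optimum then consists of eigenvectors, which need not describe any partition.

This leaves a basic question open: *can actual clusters do the work of the eigenvectors?* For a general kernel they cannot. Distinct points in the plane have a linear kernel of rank two, yet every partition into fewer than $n$ clusters has positive error.

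We answer the question for the graph kernels of Smola and Kondor [16], which can be built on any affinity graph, including the sparse graph of [17]. We ask for a multiplicative approximation in every direction. Such an approximation covers all eigenvalues and all labelings, so one clustering serves every concept and every ratio of class costs.

### 1.2 Our Results

For equally weighted samples and arbitrary nonnegative edge weights, the results are as follows.

1. Every graph has a hierarchy $\mathcal F$ of depth $O(\log n)$ such that each rough kernel $K$ of the graph agrees with
$$\sum_{S\in\mathcal F}\frac{\mathbf 1_S\mathbf 1_S^T}{\mathbf 1_S^TK^{-1}\mathbf 1_S}$$
within a factor $O(\log^5 n)$ (Theorem 2).
2. For a Matérn kernel of order $s>1/2$ and condition number $\kappa$, the same hierarchy with suitable weights achieves $O(\kappa^{1-1/(2s)}\log^5 n)$. The power of $\kappa$ is optimal. At $s=1/2$, a factor $\Omega(\log n)$ is necessary in the worst case (Theorems 1 and 2).
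3. For rough kernels, the hierarchy approximates the SVM objective for every labeling. It also gives nested partitions with $O(k\log n)$ clusters whose kernel $k$-means costs are bounded by the rank-$k$ relaxed optima. Both statements hold up to polylogarithmic factors (Theorem 3).
4. For one rough Matérn kernel with polynomially bounded integer data, a suitable hierarchy can be found in randomized nearly linear time, without forming $K$ (Theorem 4).

These results concern graph kernels on the given samples. They do not cover the Gaussian Gram matrix itself.

### 1.3 Organization

Section 2 fixes the notation. Section 3 reviews earlier work and states the lower bound. Section 4 presents the construction, its consequences and the algorithm. Section 5 concludes. All proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Graph Kernels

Let $\mathcal V$ be a set of $n\ge2$ samples with symmetric affinities $A_{xy}\ge0$. We allow sample weights $\mu_x$, normalized by $\min_x\mu_x=1$, and put
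$$N=\mu(\mathcal V),\qquad \ell=\log_2N,\qquad \langle f,g\rangle=\sum_x\mu_xf(x)g(x).$$
Equal weights give $N=n$. The norm $\|f\|$ refers to this inner product, so $\max_x|f(x)|\le\|f\|$. The Laplacian is
$$(Lf)(x)=\mu_x^{-1}\sum_yA_{xy}(f(x)-f(y)),$$
with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i\ge0$. A nondecreasing function $r:[0,\infty)\to(0,\infty)$ defines a kernel and its regularizer:
$$K=\sum_i\frac{v_iv_i^T}{r(\lambda_i)},\qquad R(f)=f^TK^{-1}f=\langle f,r(L)f\rangle .$$
We call $r$ and $K$ *rough* if $r$ is continuous and $r(\lambda)/\sqrt\lambda$ is nonincreasing. The Matérn kernel [2] has $r(\lambda)=(1+t\lambda)^s$ with $t,s>0$. It is rough for $s\le1/2$.

For a graph with edge weights $W_{xy}$, we write
$$E_W(g)=\sum_{\{x,y\}}W_{xy}(g(x)-g(y))^2,\qquad TV_W(g)=\sum_{\{x,y\}}W_{xy}|g(x)-g(y)|.$$
The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Hierarchical Kernels

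A *hierarchy* $\mathcal F$ is a family of nonempty subsets of $\mathcal V$, any two of which are nested or disjoint. Its *depth* is the largest number of members containing one sample. Weights $w_S>0$ define the *hierarchical kernel*
$$K_{\mathcal F}=\sum_{S\in\mathcal F}w_S\mathbf 1_S\mathbf 1_S^T .$$
It takes $O(n)$ space and can be multiplied by a vector in $O(n)$ time. When it is nonsingular, its regularizer is
$$T(f)=f^TK_{\mathcal F}^{-1}f=\min\Big\{\sum_S z_S^2/w_S:\ f=\sum_Sz_S\mathbf 1_S\Big\}.\tag{1}$$
It has *distortion* at most $\beta$ if, after a common rescaling of the weights, $K_{\mathcal F}\preceq K\preceq\beta K_{\mathcal F}$. Equivalently, $R\le T\le\beta R$.

## 3. THE EFFECTS OF SMOOTHNESS ON CLUSTER APPROXIMATION

### 3.1 Earlier Results

Existing comparisons between clusters and eigenvectors generally depend on the instance. Analyses of spectral clustering assume a gap [8], or assume that the eigenspace is already close to a partition [15]. Guarantees for coarsening depend on how well the given graph contracts [9]. Estimates for aggregation depend on the shapes of the aggregates [3].

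On Euclidean domains with regular meshes, nested piecewise constant spaces describe the Sobolev norms of order strictly between $-1/2$ and $1/2$, with logarithmic losses at the endpoint; see Oswald [11]. Gavish *et al.* [7] develop Haar analysis for general data, with smoothness measured relative to a given tree. We show that the Euclidean threshold persists on every graph, with smoothness measured by the graph itself.

The closest work is that of Räcke [13], who proved that one tree approximates all *cuts* of a graph within a polylogarithmic factor. Maggs *et al.* [10] used such trees to approximate the *quadratic form* of the Laplacian. Their bounds involve the lengths of routing paths and are polynomial on meshes. To our knowledge, no polylogarithmic tree approximation of a fixed positive power of the Laplacian was known for general graphs.

### 3.2 The Smooth Kernels

A hierarchy must cut the data somewhere, and a smooth regularizer charges heavily for the resulting jump. The following theorem measures this effect.

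**THEOREM 1.** *Consider the $m\times m$ torus with $m\ge50$, equal sample weights and edge weight $b$. For every positive nondecreasing $r$, every hierarchical kernel of any depth has distortion*
$$\beta\ge \frac{c\,r(b)}{m\,r(40b/m^2)}.$$
*In particular, let $b=m^2=n$ and $r(\lambda)=(1+\lambda)^s$ with $s$ fixed. Then $\beta=\Omega(n^{s-1/2})$ for $s>1/2$. Moreover, $\beta=\Omega(\log n)$ for $s=1/2$.*

The proof is in Appendix A.

## 4. OVERALL APPROACH

We cluster the graph whose Laplacian is $L^{1/2}$. We then split a function into frequency bands and represent each band by its medians on the clusters. The key fact is that, within one band, control of cuts gives control of energy with only a logarithmic loss.

### 4.1 Theoretical Analysis

**THEOREM 2.** *Every weighted graph has a hierarchy $\mathcal F$ of depth at most $\ell+1$, depending only on $A$ and $\mu$, with the following properties.*

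*(a) For every rough $r$, the weights $w_S=1/R(\mathbf 1_S)$ satisfy*
$$\frac{c}{\ell}\,K_{\mathcal F}\preceq K\preceq C\ell^4K_{\mathcal F}.$$

*(b) For every positive nondecreasing $r$, suitable weights give distortion $O(D\ell^5)$. Here*
$$D=\max_{a\le b}\frac{r(b)}{r(a)}\sqrt{\frac ab},$$
*where $a,b$ range over the positive eigenvalues of $L$, and $D=1$ if there are none.*

The proof is in Appendix C.

For a Matérn kernel, the ratio $\rho=r(b)/r(a)$ is at most $(b/a)^s$. When $s>1/2$, this gives $\rho\sqrt{a/b}\le\rho^{1-1/(2s)}$. With equal sample weights, therefore, $D\le\kappa^{1-1/(2s)}$, where $\kappa$ is the condition number of $K$. The torus in Theorem 1 has $\kappa=\Theta(n^s)$, so the two theorems match up to logarithms.

### 4.2 Clustering the Square Root Graph

For $\tau>0$, the resolvent $Q_\tau=\tau(\tau I+L)^{-1}$ is a *reversible Markov matrix*. That is, its entries are nonnegative, its rows sum to one, and $\mu_xQ_\tau(x,y)$ is symmetric. Since
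$$L^{1/2}=\frac1\pi\int_0^\infty(I-Q_\tau)\,\frac{d\tau}{\sqrt\tau},$$
the graph $H$ with weights
$$H_{xy}=\frac1\pi\int_0^\infty\mu_xQ_\tau(x,y)\,\frac{d\tau}{\sqrt\tau}\qquad(x\ne y)\tag{2}$$
satisfies $E_H(f)=\langle f,L^{1/2}f\rangle$. Let $\partial S=E_H(\mathbf 1_S)$ be the weight leaving $S$ in this graph.

Start with the cluster $\mathcal V$. A partition of a cluster $S$ with $|S|\ge2$ is *admissible* if each part is a singleton or has weight at most $\mu(S)/2$. As the children of $S$, take an admissible partition minimizing
$$\sum_P\varphi(P)\,\partial P,\qquad \varphi(P)=\ell+\log_2\mu(P)\in[\ell,2\ell].\tag{3}$$
Continue down to singletons. This defines $\mathcal F$. Each sample lies in at most $\ell$ clusters that are not singletons.

Write $P'$ for the parent of $P$. A *median* of $g$ on $S$ is a number $m_S$ such that the subsets $\{g>m_S\}$ and $\{g<m_S\}$ of $S$ each have weight at most $\mu(S)/2$.

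**LEMMA 1.** *For every function $g$ and every choice of medians,*
$$\sum_{P\in\mathcal F,\ P\ne\mathcal V}\partial P\,|m_P-m_{P'}|\le16\ell^2\,TV_H(g).$$

The two cut conditions behind this lemma are versions of those of Räcke [13] and Bienkowski *et al.* [1]. Minimizing (3) enforces both.

### 4.3 From Cuts to Energies

As in Cheeger's inequality [4], we apply the cut estimate to the signed square $f|f|$. The second term in the minimum below keeps the final bound independent of the edge weights.

**LEMMA 2.** *Let $Q$ be a reversible Markov matrix and $q_{xy}=\mu_xQ(x,y)$. If $\|(I-Q)f\|\le\delta\|f\|$, then*
$$TV_q(f|f|)\le\min\{\sqrt{2\delta},\,2n\delta\}\,\|f\|^2,\qquad TV_q(f)\le N^{3/2}\delta\|f\|.$$

Now let $r$ be rough, normalized by $r(0)=1$. *Band $i$* is the span of the eigenvectors with $2^i\le r(\lambda)<2^{i+1}$. Let $\Lambda$ be an upper bound on the spectrum and $J=\lfloor\log_2r(\Lambda)\rfloor$. For $1\le j\le J$, let $\tau_j$ be the least solution of $r(\tau_j)=2^j$. Define a graph $W$ on $\mathcal V$ and one extra vertex $o$ by
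$$W_{xo}=\mu_x,\qquad W_{xy}=\sum_{j=1}^J2^j\mu_xQ_{\tau_j}(x,y).\tag{4}$$
Functions on $\mathcal V$ are extended by zero at $o$.

**LEMMA 3.** *We have $R/4\le E_W\le6R$. Moreover, put $\delta_{ij}=\min\{1,4^{i+1-j}\}$. Every $f$ in band $i$ satisfies $\|(I-Q_{\tau_j})f\|\le\delta_{ij}\|f\|$, and*
$$1+\sum_j2^j\delta_{ij}\le6\cdot2^i.$$

There may be as many as $n$ nonempty bands. The next lemma combines them at a logarithmic cost.

**LEMMA 4.** *Let a finite family of sets $S$ carry numbers $\gamma_S>0$. Suppose that, for every $i$, each $f$ in band $i$ has a representation $f=\sum z_S\mathbf 1_S$ with*
$$|z_S|\le2\|f\|,\qquad \sum\gamma_Sz_S^2\le a2^i\|f\|^2,\qquad\sum\gamma_S|z_S|\le aN^{3/2}2^i\|f\|.$$
*Then every $f$ has a representation with $\sum\gamma_Sz_S^2\le Ca\ell R(f)$.*

The four lemmas are proved in Appendix B.

### 4.4 Support Vector Machines and Kernel $k$-means

Given labels $y_x$ and costs $C_x\ge0$ on any subset of the samples, the SVM with kernel $K$ minimizes
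$$\tfrac12R(f)+\sum_xC_x\max\{0,\,1-y_x(f(x)+b)\}\tag{5}$$
over $f$ and $b$. Let $\zeta_1\ge\dots\ge\zeta_n$ be the eigenvalues of the matrix $K$. If $\Pi$ averages over the parts of a partition, its kernel $k$-means cost is $\operatorname{tr}((I-\Pi)K)$. The relaxed optimum of rank $k$ in [5, 17] is $\sum_{j>k}\zeta_j$.

**THEOREM 3.** *Suppose $K_{\mathcal F}\preceq K\preceq\beta K_{\mathcal F}$, where $\mathcal F$ has depth $h$.*

*(a) For all labels and costs, an SVM solution for $K_{\mathcal F}$ has value in (5) at most $\beta$ times the optimum.*

*(b) There are nested partitions, one for each $k<n$, with at most $hk+1$ parts and*
$$\operatorname{tr}((I-\Pi)K)\le\beta h\sum_{j>k}\zeta_j,\qquad (I-\Pi)K(I-\Pi)\preceq\beta h\,\zeta_{k+1}I.$$

The proof is in Appendix D. For rough kernels, Theorem 2 supplies $h\le\ell+1$ and $\beta=O(\ell^5)$.

### 4.5 The Algorithm

We do not give an efficient way to minimize (3). For a single kernel, however, the same lemmas apply to any shallow tree that approximates the cuts of $W$.

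**Algorithm 1: Hierarchical Kernel**

```
Input : affinities A, sample weights μ, Matérn parameters s and t
Output: hierarchy F and weights w
1  Compute a sparse approximation of each resolvent graph in (4)
2  Add them, with the edges to o, to approximate W
3  Compute a tree approximating the cuts of this graph; root it at o
4  For each tree edge, output the samples below it
   with weight 1/(capacity of the edge)
```

**THEOREM 4.** *Fix $0<s\le1/2$. Suppose that $t$, the $\mu_x$ and the $A_{xy}$ are integers bounded by a polynomial in $n$, and that the graph has $M$ edges. Algorithm 1 runs in $(n+M)\log^{O(1)}n$ time. With high probability, its output has depth $O(\log n)$ and distortion $O(\log^7n)$ for the Matérn kernel.*

The proof is in Appendix E.

## 5. CONCLUSIONS

On every graph, one hierarchy of clusters reproduces all rough kernels within a factor polylogarithmic in $N$. Among Matérn kernels, order $1/2$ is exactly where this stops being possible. Two questions remain. The worst-case distortion at order $1/2$ lies between $\log n$ and $\log^5n$, and we have not determined it. Our fast algorithm also treats one kernel at a time, so an efficient construction of the common hierarchy is left open.

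## APPENDIX

## A. PROOF OF THEOREM 1

Suppose $R\le T\le\beta R$.

*A balanced cut.* Let $S_0$ be an inclusion-minimal member of $\mathcal F\cup\{\mathcal V\}$ with more than $n/2$ samples. Divide $\mathcal V$ into pieces: the maximal members of $\mathcal F$ properly contained in $S_0$, the remaining singletons of $S_0$, and $\mathcal V\setminus S_0$.

Each piece has size at most $n/2$, so the pieces can be divided into two groups of sizes between $n/3$ and $2n/3$. Indeed, take one piece of size at least $n/3$ if there is one, and otherwise add pieces until that size is reached. Let $B\subseteq S_0$ be the union of a group not containing $\mathcal V\setminus S_0$.

The minimizing coefficients in (1) are linear in $f$, and so is $\eta(f)=\sum_{S\supseteq S_0}z_S$. If $\eta(f)=0$, then $f\mathbf 1_B$ is represented by the terms with $S\subsetneq S_0$ and $S\subseteq B$. Hence
$$R(f\mathbf 1_B)\le T(f\mathbf 1_B)\le T(f)\le\beta R(f).\tag{6}$$

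*A test function.* Let $g_x$ be the restriction of $\mathbf 1_B$ to column $x$, and let $\sigma_x\le1/4$ be its variance. The variance of $\mathbf 1_B$ is at least $2/9$. It is also at most the average column variance plus the average row variance. By symmetry, we may assume that the average of $\sigma_x$ is at least $1/9$. Then at least $2m/9$ columns have $\sigma_x\ge1/18$.

Choose $\theta$ so that $f(x,y)=\cos(2\pi x/m-\theta)$ has $\eta(f)=0$. Since $m\ge50$, at most $m/9$ columns have $|f|<0.1$. Writing $f(x)$ for the value on column $x$, we get
$$\sum_xf(x)^2\sigma_x\ge cm,\qquad R(f)\le r(40b/m^2)\,m^2/2.\tag{7}$$
Let $\Delta$ be the Laplacian of the unweighted $m$-cycle. The horizontal and vertical parts of $L$ commute and $r$ is nondecreasing, so
$$R(f\mathbf 1_B)\ge\sum_xf(x)^2\langle g_x,r(b\Delta)g_x\rangle.\tag{8}$$

A nonconstant indicator $g$ on the cycle has $p\ge2$ boundary edges, with $\langle g,\Delta g\rangle=p$ and $\|\Delta g\|^2\ge2p$. Thus $\langle g,(\Delta^2-\Delta)g\rangle\ge2$. The function $\lambda^2-\lambda$ is nonpositive on $[0,1]$ and at most $12$ on $[1,4]$. Hence the part of $g$ with eigenvalues above $1$ has squared norm at least $1/6$.

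It follows that $\langle g_x,r(b\Delta)g_x\rangle\ge\frac23r(b)\sigma_x$. Together with (6)–(8), this proves the general bound and the case $s>1/2$.

*The endpoint.* For an indicator $g$ of variance $\sigma$, put $d(j)=\|g-g(\cdot+j)\|^2$. This is a Hamming distance, so $d$ is even and subadditive. Its average over a period is $2m\sigma$.

Fix an integer $1\le l\le m$. Every shift is a sum of at most $2m/l$ shifts from $\{1,\dots,l\}$, so some $j_0\le l$ has $d(j_0)\ge l\sigma$. Sum the inequality $d(j)+d(j+j_0)\ge l\sigma$ over $l<j\le2l$ to obtain
$$\sum_{l<j\le3l}d(j)/j^2\ge\sigma/18.$$
Taking $l=1,3,9,\dots$ gives $\sum_{j\ge1}d(j)/j^2\ge c\sigma\log m$.

On the other hand, $\sum_{j\ge1}(2-2\cos j\omega)/j^2\le C\sqrt{2-2\cos\omega}$. By Fourier expansion, $\langle g,\Delta^{1/2}g\rangle\ge c\sigma\log m$. For $s=1/2$ and $b=m^2$ we have $r(b\Delta)\succeq m\Delta^{1/2}$. Now (6)–(8) give $\beta\ge c\log m$. ∎

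## B. PROOFS OF THE LEMMAS

**Lemma 1.** Let $e(\cdot,\cdot)$ be the $H$-weight between disjoint sets. For $B\subseteq P$, put $d_P(B)=e(B,\mathcal V\setminus P)$. We first show that, for every cluster $S$ and every nonempty $B\subseteq S$ with $\mu(B)\le\mu(S)/2$,
$$d_S(B)\le4\ell\,e(B,S\setminus B),\tag{9}$$
$$\sum_{P:\,P'=S}d_P(B\cap P)\le12\ell\,e(B,S\setminus B).\tag{10}$$
Write $e_0=e(B,S\setminus B)$.

Inequality (9) is trivial for $S=\mathcal V$. Otherwise, split $S$ into $B$ and $S\setminus B$ in the partition of its parent. This is admissible, and the new boundaries are $d_S(B)+e_0$ and $\partial S-d_S(B)+e_0$. We have $\varphi(B)\le\varphi(S)-1$ and $\varphi(S\setminus B)\le\varphi(S)$. Minimality of (3) therefore gives $0\le-d_S(B)+2\varphi(S)e_0$, which implies (9).

For (10), remove $B$ from all children of $S$ and make it a new child. This is admissible, so
$$0\le\varphi(B)\,\partial B+\sum_{P:\,P'=S}\varphi(P)\big(e(B\cap P,P\setminus B)-d_P(B\cap P)\big).$$
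As $\ell\le\varphi\le2\ell$, the left side of (10) is at most $2(\partial B+e_0)$. By (9), $\partial B\le(4\ell+1)e_0$. This proves (10).

Apply (9) and (10) to the subsets $\{g>\theta\}$ of $S$ for $\theta\ge m_S$, and to $\{g<\theta\}$ for $\theta\le m_S$. Integration over $\theta$ yields
$$\sum_{x\in S}d_S(x)|g(x)-m_S|+\sum_{P:\,P'=S}\ \sum_{x\in P}d_P(x)|g(x)-m_S|\le16\ell\,TV_{H[S]}(g),$$
where $H[S]$ is the induced subgraph. By the triangle inequality,
$$\partial P\,|m_P-m_{P'}|\le\sum_{x\in P}d_P(x)\big(|g(x)-m_P|+|g(x)-m_{P'}|\big).$$
Sum over $P$, and use that each edge lies inside at most $\ell$ clusters. ∎

**Lemma 2.** For real numbers $a$ and $b$,
$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|\,(|a|+|b|).\tag{11}$$
Put $u=(I-Q)f$. Then $E_q(f)=\langle f,u\rangle\le\delta\|f\|^2$, and $\sum_{\{x,y\}}q_{xy}(|f(x)|+|f(y)|)^2\le2\|f\|^2$. The Cauchy–Schwarz inequality gives $TV_q(f|f|)\le\sqrt{2\delta}\,\|f\|^2$.

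For the other bounds, charge each edge on which $f$ is not constant to an endpoint of largest $|f|$. Let $b_x$ be the sum of $q_{xy}|f(x)-f(y)|$ over the edges charged to $x$. If $f(x)>0$, all these edges leave $U=\{y:f(y)\ge f(x)\}$. By reversibility,
$$b_x\le\sum_{y\in U,\ y'\notin U}q_{yy'}(f(y)-f(y'))=\sum_{y\in U}\mu_yu(y).$$
Consequently $b_x\le\sqrt N\,\|u\|$ and $|f(x)|\,b_x\le\langle|f|,|u|\rangle\le\delta\|f\|^2$. The case $f(x)<0$ is symmetric, and nothing is charged when $f(x)=0$. Sum over $x$, using (11) and $n\le N$. ∎

**Lemma 3.** We have $E_W(f)=\langle f,p(L)f\rangle$, where
$$p(\lambda)=1+\sum_{j=1}^J2^j\frac{\lambda}{\lambda+\tau_j}.$$
Let $\lambda$ be an eigenvalue of band $i$. For $j>i$ we have $\lambda<\tau_j$, and roughness gives $\lambda/\tau_j\le(r(\lambda)/2^j)^2\le4^{i+1-j}$. Thus $\lambda/(\lambda+\tau_j)\le\delta_{ij}$ for every $j$, and
$$p(\lambda)\le1+\sum_j2^j\delta_{ij}\le2^{i+1}+2^{i+2}\le6r(\lambda).$$
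If $i\ge1$, then $\lambda\ge\tau_i$, so $p(\lambda)\ge2^{i-1}\ge r(\lambda)/4$. If $i=0$, then $p(\lambda)\ge1\ge r(\lambda)/2$. ∎

**Lemma 4.** Split $f=\sum_if_i$ into bands, with coefficient vectors $z^{(i)}$. Put $e_i=2^{i/2}\|f_i\|$, so that $\sum e_i^2\le R(f)$. Let $G_{ij}=\sum_S\gamma_Sz_S^{(i)}z_S^{(j)}$. The Cauchy–Schwarz inequality gives $|G_{ij}|\le ae_ie_j$. For $i<j$, the other two hypotheses give
$$|G_{ij}|\le aN^{3/2}2^i\|f_i\|\cdot2\|f_j\|=2aN^{3/2}2^{-(j-i)/2}e_ie_j.$$
The symmetric matrix with entries $\min\{1,\,2N^{3/2}2^{-|i-j|/2}\}$ has row sums $O(\ell)$. Hence $z=\sum_iz^{(i)}$ satisfies
$$\sum_S\gamma_Sz_S^2=\sum_{i,j}G_{ij}\le Ca\ell\sum_ie_i^2\le Ca\ell R(f).\qquad∎$$

## C. PROOF OF THEOREM 2

Use the hierarchy of Section 4.2, whose depth is $h\le\ell+1$. It contains all singletons, so $K_{\mathcal F}$ is nonsingular.

*(a)* Normalize $r(0)=1$. We must show $R\le C\ell T$ and $T\le C\ell^4R$.

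The first inequality is the usual congestion and dilation estimate, as in [10]. Each edge of $W$ is cut by at most $2h$ clusters. For any representation $f=\sum z_S\mathbf 1_S$, Lemma 3 and the Cauchy–Schwarz inequality give
$$R(f)\le4E_W(f)\le8h\sum_Sz_S^2E_W(\mathbf 1_S)\le48h\sum_Sz_S^2R(\mathbf 1_S).\tag{12}$$

For the second inequality, let $f\ne0$ lie in band $i$. Choose $\lambda>0$ that is at least every eigenvalue of this band and has $r(\lambda)\le2^{i+1}$. If the band contains only the eigenvalue zero, such a $\lambda$ exists by continuity.

Lemma 2 applies to $Q_\tau$ with $\delta=\lambda/(\lambda+\tau)$. Integrate it according to (2), substituting $\tau=\lambda u$:
$$TV_H(f|f|)\le\frac{\sqrt\lambda\,\|f\|^2}{\pi}\int_0^\infty\min\Big\{\sqrt{\frac2{1+u}},\ \frac{2n}{1+u}\Big\}\frac{du}{\sqrt u}\le C\ell\sqrt\lambda\,\|f\|^2.$$
The last step follows by splitting the integral at $1$ and $n^2$. In the same way, $TV_H(f)\le N^{3/2}\sqrt\lambda\,\|f\|$.

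Choose medians $m_S$ of $f$, and put $z_{\mathcal V}=m_{\mathcal V}$ and $z_P=m_P-m_{P'}$. The median on a singleton is the value of $f$ there, so telescoping gives $f=\sum z_S\mathbf 1_S$. Clearly $|z_S|\le2\|f\|$.

At least half of the weight of $S$ has $|f|\ge|m_S|$, so $\mu(S)m_S^2\le2\|f\mathbf 1_S\|^2$. Therefore
$$\sum_S\mu(S)z_S^2\le4\sum_S\mu(S)m_S^2\le8h\|f\|^2,\qquad\sum_S\mu(S)|z_S|\le2hN\|f\|.\tag{13}$$
The number $m_S|m_S|$ is a median of $f|f|$. Apply Lemma 1 to $f|f|$, using the left inequality of (11), and then to $f$ itself. Since $\partial\mathcal V=0$, we obtain
$$\sum_S\partial S\,z_S^2\le C\ell^3\sqrt\lambda\,\|f\|^2,\qquad\sum_S\partial S\,|z_S|\le16\ell^2N^{3/2}\sqrt\lambda\,\|f\|.\tag{14}$$

Roughness implies $r(u)\le r(\lambda)(1+\sqrt{u/\lambda})$ for all $u\ge0$. Hence
$$R(\mathbf 1_S)\le2^{i+1}\big(\mu(S)+\partial S/\sqrt\lambda\big).$$
By (13) and (14), the hypotheses of Lemma 4 hold with $\gamma_S=R(\mathbf 1_S)$ and $a=C\ell^3$. Thus $T\le C\ell^4R$.

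*(b)* With $b$ ranging over the positive eigenvalues, put
$$\tilde r(\lambda)=\max\Big\{r(0),\ \max_b\,r(b)\min\{1,\sqrt{\lambda/b}\}\Big\}.$$
This is a maximum of finitely many continuous nondecreasing functions whose ratios to $\sqrt\lambda$ are nonincreasing. It is positive, so it is rough. On the spectrum of $L$ it satisfies $r\le\tilde r\le Dr$. Apply (a) to $\tilde r$. ∎

## D. PROOF OF THEOREM 3

*(a)* The loss is nonnegative and $R\le T\le\beta R$. Replacing $R$ by $T$ in (5) therefore gives an objective that lies between (5) and $\beta$ times (5) at every point.

*(b)* Order the clusters by decreasing $w_S|S|$. Call these values $\nu_1\ge\nu_2\ge\cdots$, padded with zeros. The hierarchy splits into $h$ layers of disjoint sets. Among any $hj+1$ clusters, $j+1$ lie in one layer. Since $K_{\mathcal F}\preceq K$, it follows that $\nu_{hj+1}\le\zeta_{j+1}$ for $j<n$.

The first $hk$ clusters, or all clusters if there are fewer, generate a partition with at most $hk+1$ parts. These partitions are nested in $k$. Let $K'$ be the sum of the remaining terms of $K_{\mathcal F}$. The projection $I-\Pi$ annihilates the indicators of the chosen clusters, so
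$$(I-\Pi)K(I-\Pi)\preceq\beta(I-\Pi)K'(I-\Pi).$$
Finally, $K'\preceq h\nu_{hk+1}I\preceq h\zeta_{k+1}I$, and
$$\operatorname{tr}K'=\sum_{i>hk}\nu_i\le h\sum_{j\ge k}\nu_{hj+1}\le h\sum_{j>k}\zeta_j.\qquad∎$$

## E. PROOF OF THEOREM 4

We use two published algorithms. Both succeed with high probability and take time linear in the number of edges, up to polylogarithmic factors.

* **Schur complements [6].** Given a connected graph and $n$ terminals, one can compute a graph on the terminals with $n\log^{O(1)}n$ edges. Its energy at every $f$ is within a factor $2$ of the least energy of an extension of $f$ to the original graph.
* **Cut trees [14, 12].** Given a connected graph with polynomially bounded integer weights, one can compute a tree of height $O(\log n)$ whose leaves are the vertices. Each tree edge has as its capacity the weight of the graph cut that it induces. For every vertex set, the minimum tree cut separating it from its complement is at most $\alpha=O(\log^4n)$ times its graph cut.

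*Construction.* Take $\Lambda=2\max_x\sum_yA_{xy}/\mu_x$, so that $J=O(\log n)$ and $\ell=O(\log n)$. The identity
$$\tau\langle f,(I-Q_\tau)f\rangle=\min_g\{E_A(g)+\tau\|f-g\|^2\}$$
expresses each resolvent graph as a scaled Schur complement, obtained by attaching a terminal to each $x$ with an edge of weight $\tau\mu_x$. Apply [6] to every connected component and every $\tau_j$. Add the results as in (4), and round the weights down to multiples of $n^{-2}$.

Rounding changes the energy by at most $\|f\|^2/n$, while the edges to $o$ contribute $\|f\|^2$. We obtain a sparse connected graph $\widetilde W$ whose energies, and hence cuts, are within constant factors of those of $W$.

Compute the cut tree of $\widetilde W$ and root it at $o$. Each tree edge with samples below it gives a set $S$ and a capacity $\gamma_S=E_{\widetilde W}(\mathbf 1_S)>0$. Put $w_S=1/\gamma_S$. We keep repeated sets separate in the analysis and add their weights in the output. All of these steps take nearly linear time. The argument of (12) gives $R\le O(\log n)\,T$.

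*The reverse inequality.* Let $f$ lie in band $i$. Lemmas 2 and 3 give
$$TV_W(f|f|)\le\Big(1+\sum_j2^j\min\{\sqrt{2\delta_{ij}},\,2n\delta_{ij}\}\Big)\|f\|^2\le C\ell2^i\|f\|^2$$
and $TV_W(f)\le6N^{3/2}2^i\|f\|$.

Let $\theta_1<\dots<\theta_p$ be the values of $f$ on $\mathcal V\cup\{o\}$. For each $l\ge2$, choose a set $U_l$ of tree nodes of minimum cut capacity among those whose leaves are exactly $\{f\ge\theta_l\}$. Let $U_1$ contain all nodes. By submodularity of cuts, successively replacing $U_{l+1}$ with $U_{l+1}\cap U_l$ preserves minimality. We may therefore assume that the sets are nested.

Extend $f$ to the tree by $F(u)=\max\{\theta_l:u\in U_l\}$. Summing the cut guarantee over the levels shows that, for every increasing function $\Phi$,
$$TV_{\rm tree}(\Phi\circ F)\le C\alpha\,TV_W(\Phi\circ f).$$
Let $z_S$ be the increments of $F$ along the tree edges, directed away from $o$. Then $f=\sum z_S\mathbf 1_S$ and $|z_S|\le2\|f\|$.

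Take $\Phi(u)=u|u|$, using (11), and then $\Phi(u)=u$. This verifies the remaining hypotheses of Lemma 4 with $a=C\alpha\ell$. Hence $T\le C\alpha\ell^2R$, and the distortion is $O(\alpha\log^3n)=O(\log^7n)$. ∎
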